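# The Minimal Poisson Sampling Rate for Output Regulation of SISO Plants with Uncertain Gain by Linear Time-Invariant Hybrid Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly a single-input single-output (SISO) linear plant can be sampled, at Poisson instants, if its output is to be regulated in mean square. The input gain is an unknown constant in a given positive interval, and a decay rate is prescribed. The regulators considered are all linear time-invariant hybrid systems of finite order, a class that contains the design of Basu, Ferrante and Fiacchini. Under controllability, observability and nonresonance assumptions, we show that the problem is solvable if and only if the sampling rate exceeds a number computed from one Lyapunov equation. For simple poles, this number is the sum of the entries of the inverse of a Pick matrix, and it is infinite unless that matrix is positive definite. The lower bound is obtained by evaluating the closed loop at matrix-valued frequencies, and an explicit regulator works at every rate above it. Three examples illustrate the result.

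## 1. Introduction

### 1.1. Background

In the output regulation problem (ORP), a controller must stabilize a plant and cancel the error caused by references and disturbances generated by an exosystem [3]. Basu, Ferrante and Fiacchini [1] studied the case where the error is measured only at the instants of a Poisson process, extending earlier work on bounded sampling intervals [2]. Their regulator consists of a hybrid observer, a post-processing internal model and a stabilizer, all with constant matrices. Their conditions are sufficient and concern an exactly known plant. Since a main purpose of an internal model is to tolerate model errors, it is natural to ask how much uncertainty any regulator of this kind can tolerate at a given sampling rate.

The classical test case is an uncertain gain. With continuous measurements, the largest gain margin of a time-invariant controller was found by Tannenbaum through Nevanlinna–Pick interpolation [4, 5]. With periodic sampling, generalized holds can make the margin of a nonminimum-phase plant arbitrarily large [6, 7]. Gain margins also govern the speed of momentum methods in optimization [8], for which Poisson-clocked versions are known [9].

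For a known plant, mean-square thresholds determined by the unstable poles are available for fading and noisy channels [10, 11]. Under packet losses, time-varying filters can do better than constant-gain ones [12]. Parametric uncertainty is combined with quantization and packet losses in [13]. To our knowledge, no exact gain margin is available under Poisson sampling. The difficulty is that a hybrid regulator may reset all of its states at each sample, so that its second moments are not determined by a scalar transfer function.

### 1.2. Contributions

Theorem 1 gives the exact critical sampling rate for SISO plants satisfying Assumptions 1 and 2, over linear time-invariant hybrid regulators of any order. Repeated poles, unstable zeros and any relative degree are allowed. For a minimum-phase plant whose gain is known within a factor $\kappa$, it shows that exponential mean-square regulation is possible exactly when the sampling rate satisfies

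$$
\lambda>\frac{(1+\sqrt\kappa)^2}{2\sqrt\kappa}\sum_{\operatorname{Re}p_i>0}\operatorname{Re}p_i ,
$$

where the $p_i$ are the poles of the plant and the exosystem. Unstable zeros can make the critical rate infinite, so the unlimited margins of periodic sampling are lost.

The main step is the lower bound, in which the Laplace variable is replaced by a pair of noncommuting matrices. This device, and the family of pairs we use, are suggested by the theory of noncommutative rational functions and their Clark measures [14, 15]. No result of that theory is needed. The design borrows the conformal map behind [4, 8] and the pole placement of cheap control [16].

Section 2 states the problem, and Section 3 describes the regulator. Section 4 proves the theorem. Examples and conclusions follow in Sections 5 and 6.

### 1.3. Notations

We write $\mathbb E$ for expectation, $\otimes$ for the Kronecker product, $\operatorname{col}$ for vertical stacking and $\sigma(M)$ for the spectrum of $M$. The adjoint of $M$ is $M^*$. Inequalities between Hermitian matrices are in the sense of quadratic forms. MES stands for exponentially stable in mean square.

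## 2. Problem Formulation

Consider the plant and exosystem

$$
\dot x_p=A_px_p+kB_pu+E_pw,\qquad \dot w=Sw,\qquad e=C_px_p-F_pw, \tag{1}
$$

where $x_p\in\mathbb R^{n_p}$, $w\in\mathbb R^q$ and $u,e\in\mathbb R$. The matrix $S$ need not be neutrally stable. The gain $k$ is an unknown constant in $[k_1,k_2]$, with $0<k_1\le k_2$. Set

$$
\kappa=\frac{k_2}{k_1},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in[0,1).
$$

Let $a_p$ and $a_w$ be the characteristic polynomials of $A_p$ and $S$. Put $a=a_pa_w$, and write $C_p(sI-A_p)^{-1}B_p=b(s)/a_p(s)$.

**Assumption 1.** The pair $(A_p,B_p)$ is controllable, and the state $(x_p,w)$ is observable from $e$. ⋄

**Assumption 2.** No root of $b$ is an eigenvalue of $S$. ⋄

Assumption 1 is stronger than the stabilizability and detectability required in [1], but it holds in both examples there. Assumption 2 is the usual nonresonance condition. Together they make $a$ and $b$ coprime. By [3, Theorem 1.9], Assumption 2 also gives a solution $(X_p,R)$ of

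$$
X_pS=A_pX_p+B_pR+E_p,\qquad C_pX_p=F_p. \tag{2}
$$

The error is measured at the instants $t_1<t_2<\cdots$ of a Poisson process $N_t$ of intensity $\lambda>0$. A *linear time-invariant hybrid regulator* is a system

$$
\dot\xi=A_c\xi\quad(t\ne t_i),\qquad \xi^+=J_c\xi+L_ce\quad(t=t_i),\qquad u=C_c\xi, \tag{3}
$$

of any finite order, with constant real matrices that do not depend on $k$. The regulator of [1] has this form. So does a zero-order hold followed by a continuous-time linear time-invariant controller.

**Problem 1.** Given $\gamma\ge0$, find a regulator (3) and constants $c>0$, $\gamma_0>\gamma$ such that, for all $k\in[k_1,k_2]$, all initial conditions and all $t\ge0$:

(i) if $w=0$, then $\mathbb E\|(x_p,\xi)(t)\|^2\le ce^{-\gamma_0t}\|(x_p,\xi)(0)\|^2$;

(ii) $\mathbb E|e(t)|^2\le ce^{-\gamma_0t}\|(x_p,w,\xi)(0)\|^2$.

For $\gamma=0$ and $\kappa=1$, these are the properties that [1] establishes for its regulator.

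We shall use some standard facts about real or complex systems $\dot y=\mathcal Ay$, $y^+=\mathcal Jy$ that jump at the times $t_i$. For quadratic $V$, Dynkin's formula [17] gives

$$
\frac{d}{dt}\mathbb EV(y)=\mathbb E\,\mathfrak UV(y),\qquad \mathfrak UV(y)=\dot V(y)+\lambda\big(V(\mathcal Jy)-V(y)\big), \tag{4}
$$

where $\dot V$ is the derivative along the flow. A positive definite $V$ with negative definite $\mathfrak UV$ therefore proves that the system is MES.

By (4), the second moments obey a linear differential equation, and the system is MES exactly when the matrix of that equation is Hurwitz. Hence this property survives small perturbations, and it holds with uniform constants on compact families. A block triangular system with MES diagonal blocks is MES, because a diagonal scaling makes the off-diagonal blocks arbitrarily small.

## 3. Solution Outline with a Twin-Loop Regulator

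We use two normalizations in this section and in all proofs. Absorbing the factor $(\sqrt{k_1}+\sqrt{k_2})^2/4$ into $B_p$, we take

$$
[k_1,k_2]=[(1-\rho)^2,(1+\rho)^2]=\{|1-\rho\zeta|^2:\ |\zeta|=1\}. \tag{5}
$$

Adding $(\gamma/2)I$ to $A_p$, $S$ and $A_c$ multiplies every trajectory by $e^{\gamma t/2}$ and moves the roots of $a$ and $b$ by $\gamma/2$. We may thus also take $\gamma=0$.

The first part of the regulator is the internal model

$$
\dot\eta=A_w\eta+B_wv,\qquad u=C_w\eta,
$$

which is the companion realization of $1/a_w(s)$ with $\eta=\operatorname{col}(u,\dot u,\dots,u^{(q-1)})$. The matrix $\Sigma=\operatorname{col}(R,RS,\dots,RS^{q-1})$ satisfies $\Sigma S=A_w\Sigma$ and $C_w\Sigma=R$. By (2), the vector $x_1=\operatorname{col}(x_p-X_pw,\ k\eta-\Sigma w)$ obeys

$$
\dot x_1=A_ex_1+kB_ev,\qquad e=C_ex_1,
$$

where

$$
A_e=\begin{bmatrix}A_p&B_pC_w\\0&A_w\end{bmatrix},\qquad B_e=\begin{bmatrix}0\\B_w\end{bmatrix},\qquad C_e=\begin{bmatrix}C_p&0\end{bmatrix}.
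$$

This triple is a minimal realization of $b/a$.

The second part consists of a simulated twin $x_2$ of this system and two hybrid observers $\hat x_1,\hat x_2$:

$$
\begin{aligned}
v&=K(\hat x_1+\rho\hat x_2),&\dot x_2&=A_ex_2+B_eK\big(-\rho\hat x_1+(1-\rho^2)\hat x_2\big),\\
\dot{\hat x}_j&=(A_e+B_eK)\hat x_j,&\hat x_j^+&=\hat x_j+LC_e(x_j-\hat x_j),\qquad j=1,2.
\end{aligned} \tag{6}
$$

The states $\eta$ and $x_2$ do not jump. Since $C_ex_1=e$, this is a regulator of the form (3), of order $3n_p+4q$. The twin converts the real uncertain gain into a complex gain $g$ in the single loop

$$
\dot x=A_ex+gB_eK\hat x,\qquad \dot{\hat x}=(A_e+B_eK)\hat x,\qquad \hat x^+=\hat x+LC_e(x-\hat x). \tag{7}
$$

**Property 1.** *If (7) is MES for every $g\in\mathbb C$ with $|g-1|=\rho$, then the regulator (6) solves Problem 1.*

*Proof.* The pairs $(x_1,\hat x_1)$ and $(x_2,\hat x_2)$ form two copies of (7), with $g$ replaced by the coupling matrix

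$$
\Gamma(k)=\begin{bmatrix}k&k\rho\\-\rho&1-\rho^2\end{bmatrix}.
$$

Its determinant is $k$ and its trace is $k+1-\rho^2$. For $k=|1-\rho\zeta|^2$ with $|\zeta|=1$, its eigenvalues are therefore $1-\rho\zeta$ and $1-\rho\bar\zeta$. Triangularizing $\Gamma(k)$ makes the closed loop block triangular, with two MES diagonal blocks of the form (7). Hence $(x_1,\hat x_1,x_2,\hat x_2)$ is MES, uniformly on the compact interval (5). This gives (i) and (ii). ∎

It remains to choose $K$ and $L$, and to show that no other regulator (3) does better.

## 4. Main Results

Let $p_1,\dots,p_n$ be the roots of $a$, and $z_1,\dots,z_m$ those of $b$, that lie in $\operatorname{Re}s>-\gamma/2$, counted with multiplicity. Let $(A,C)$ be any real observable single-output pair with characteristic polynomial $\prod_i(s-p_i)$. Put

$$
\Theta(s)=\prod_{j=1}^m\frac{s-z_j}{s+\bar z_j+\gamma},\qquad \tilde C=C\,\Theta(A)^{-1}.
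$$

For $0\le r<1$, let $X_r$ be the unique solution of

$$
A^\top X_r+X_rA+\gamma X_r=C^\top C-r^2\tilde C^\top\tilde C. \tag{8}
$$

Define

$$
\lambda_*=\begin{cases}CX_\rho^{-1}C^\top&\text{if }X_\rho>0,\\ +\infty&\text{otherwise,}\end{cases}
$$

with $\lambda_*=0$ if $n=0$. This number does not depend on the choice of $(A,C)$, and it is unchanged by the normalizations of Section 3.

**Theorem 1.** *Let the SISO plant (1) satisfy Assumptions 1 and 2, and let $\gamma\ge0$. Problem 1 is solvable by a linear time-invariant hybrid regulator of some finite order if and only if $\lambda>\lambda_*$. In that case it is solved by a regulator of the form (6).*

If the $p_i$ are distinct, diagonalizing $A$ turns $X_\rho$ into the Pick matrix

$$
\Lambda_{ij}=\frac{1-\rho^2\big/\big(\overline{\Theta(p_i)}\,\Theta(p_j)\big)}{\bar p_i+p_j+\gamma}.
$$

When $\Lambda>0$, the critical rate is thus the sum of the entries of $\Lambda^{-1}$. Positivity of $\Lambda$ is the interpolation condition of the classical gain margin problem [4, 5]. Poisson sampling subtracts $1/\lambda$ from each entry, since by a Schur complement

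$$
\lambda>\lambda_*\iff X_\rho>C^\top C/\lambda. \tag{9}
$$

We now take $\gamma=0$. Call the data *regular* if neither $a$ nor $b$ has a root on the imaginary axis. Lemma 1 gives the design and Lemmas 2 and 3 give the lower bound in this case. Lemma 4 removes the restriction.

We need one identity. Let $D$ be Hurwitz, let $f$ be a column, and let $h,h'$ be rows. The solution of $WA=DW+fh$ is $W=\int_0^\infty e^{Dt}fhe^{-At}dt$. Therefore

$$
h'W=h\,\Phi(A),\qquad\text{where }\Phi(s)=h'(sI-D)^{-1}f. \tag{10}
$$

**Lemma 1.** *If the data are regular and $X_\rho>C^\top C/\lambda$, there are real $K$ and $L$ such that (7) is MES whenever $|g-1|\le\rho$.*

*Proof.* Let the columns of $U$ be a basis of the unstable subspace of $A_e$. We may take $A_eU=UA$ and $C=C_eU$.

Write $b(s)=\beta\,b_-(s)\prod_j(s-z_j)$ with $b_-$ monic and Hurwitz, and let $\nu=\deg a-\deg b$. For $\theta>0$, choose $K$ so that $A_e+B_eK$ has characteristic polynomial $b_-(s)(s+\theta)^\nu\prod_j(s+\bar z_j)$. Then

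$$
C_e(sI-A_e-B_eK)^{-1}B_e=\beta\theta^{-\nu}\Theta_\theta(s),\qquad \Theta_\theta(s)=\Theta(s)(1+s/\theta)^{-\nu}.
$$

Put $C_\theta=C\Theta_\theta(A)^{-1}$. Since $(-U)A=(A_e+B_eK)(-U)+B_eKU$, identity (10) gives

$$
KU=-\beta^{-1}\theta^\nu C_\theta. \tag{11}
$$

For $\delta>0$, let $X$ solve

$$
A^\top X+XA=C^\top C-(\rho^2+\delta)C_\theta^\top C_\theta-\delta I. \tag{12}
$$

As $\theta\to\infty$ and $\delta\to0$, we have $X\to X_\rho$. Fix $\theta$ and $\delta$ so that $X>C^\top C/\lambda$, and set $\ell=X^{-1}C^\top/\lambda$ and $L=U\ell$.

Note that $g\neq0$. In (7), put $\varphi=x/g$ and write $\hat x-\varphi=U\chi+x_s$, with $x_s$ in the stable subspace of $A_e$. Then $\dot x_s=A_ex_s$, and $x_s$ does not jump. By triangularity it suffices to treat $x_s=0$, where

$$
\dot\varphi=(A_e+B_eK)\varphi+B_eKU\chi,\qquad \dot\chi=A\chi,\qquad \chi^+=\chi+\ell(y-C\chi),
$$

with $y=(g-1)C_e\varphi$ and $\varphi^+=\varphi$.

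By (11), the transfer function from $C_\theta\chi$ to $C_e\varphi$ is $-\Theta_\theta$, whose $H_\infty$ norm is at most one. The strict bounded real lemma [18] gives $P>0$ and $\delta'>0$ such that

$$
\frac{d}{dt}\varphi^*P\varphi\le(\rho^2+\delta)|C_\theta\chi|^2-\rho^2|C_e\varphi|^2-\delta'\|\varphi\|^2. \tag{13}
$$

Let $V=\chi^*X\chi+\varphi^*P\varphi$. Since $CX^{-1}C^\top<\lambda$,

$$
\lambda(V^+-V)\le2\operatorname{Re}\big(\overline{C\chi}\,(y-C\chi)\big)+|y-C\chi|^2=|y|^2-|C\chi|^2.
$$

Combining this with (12), (13) and $|y|\le\rho|C_e\varphi|$ gives $\mathfrak UV\le-\delta\|\chi\|^2-\delta'\|\varphi\|^2$. ∎

We turn to the lower bound. Call a pair $(\Omega,Z)$ of complex square matrices of equal size *admissible* if

$$
\Omega+\Omega^*\ge\lambda(Z-I)^*(Z-I). \tag{14}
$$

Such pairs replace the points of the closed right half-plane. The scalar pairs $(s,1)$ test only the mean of the state.

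**Lemma 2.** *Suppose that a regulator (3) satisfies (i) for all $k$ in an interval $\mathcal I\ni1$, and (ii) for $k=1$. For each matrix size there is a square matrix function $Y=Y(\Omega,Z)$, rational in the entries of $(\Omega,Z)$ and without singularities at admissible pairs, such that at every admissible pair:*

*(a) $\det\big(I+(k-1)YZ\,b(\Omega)\big)\ne0$ for all $k\in\mathcal I$;*

*(b) $\ker a(\Omega)\subset\ker\big(I-b(\Omega)YZ\big)$.*

*Proof.* Let the matrix process $\Psi$, driven by the same sampling instants as the regulator, satisfy

$$
\Psi(0)=I,\qquad\dot\Psi=-\big(\Omega+\lambda(Z-I)\big)\Psi,\qquad\Psi^+=Z\Psi.
$$

By (4) and (14), $\mathbb E\|\Psi(t)v\|^2\le\|v\|^2$ for every vector $v$. For any system $\dot y=\mathcal Ay$, $y^+=\mathcal Jy$, formula (4) also gives

$$
\frac{d}{dt}\mathbb E[y\otimes\Psi]=-\mathcal P\,\mathbb E[y\otimes\Psi],\qquad \mathcal P=I\otimes\Omega-\mathcal A\otimes I-\lambda(\mathcal J-I)\otimes Z. \tag{15}
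$$

If the system is MES, the Cauchy–Schwarz inequality shows that $\mathbb E[y\otimes\Psi v]\to0$. The vectors $y(0)\otimes v$ span the whole space, so $\mathcal P$ is invertible.

Let $\mathcal P_k$ be this matrix for the closed loop with state $(x_p,\xi)$, gain $k$ and $w=0$. It is invertible for $k\in\mathcal I$. By controllability there is a row $C_0$ with $C_0(sI-A_p)^{-1}B_p=1/a_p(s)$. Define

$$
Y=-\big([\,C_0\ \ 0\,]\otimes I\big)\,\mathcal P_1^{-1}\big(\operatorname{col}(0,\lambda L_c)\otimes I\big).
$$

By observability, choose $(x_p(0),w(0))$ so that the error for $u=0$ has Laplace transform $1/a(s)$. Let $e$ be the closed-loop error for this initial condition, with $\xi(0)=0$ and $k=1$. By (ii), the integral $\hat e=\int_0^\infty\mathbb E[e(t)\Psi(t)]\,dt$ converges. Both assertions follow from the identities

$$
\det\mathcal P_k=\det\mathcal P_1\cdot\det\big(I+(k-1)YZ\,b(\Omega)\big),\qquad I-b(\Omega)YZ=\hat e\,a(\Omega). \tag{16}
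$$

To prove (16), replace $\Omega$ by $\Omega+sI$ with $\operatorname{Re}s\ge0$. This preserves admissibility and multiplies $\Psi$ by $e^{-st}$. All terms in (16) are analytic for $\operatorname{Re}s>0$ and continuous up to the boundary. It therefore suffices to treat large real $s$, for which all inverses and integrals below exist. Set

$$
\mathcal P_c=I\otimes\Omega-A_c\otimes I-\lambda(J_c-I)\otimes Z,\qquad \mathcal K=-(C_c\otimes I)\,\mathcal P_c^{-1}(\lambda L_c\otimes I).
$$

With all polynomials evaluated at $\Omega$, block elimination gives

$$
\det\mathcal P_k=\det\mathcal P_c\cdot\det(a_p+k\mathcal KZb),\qquad Y=(a_p+\mathcal KZb)^{-1}\mathcal K.
$$

This proves the first identity. Next, integrate (15) for the state $(x_p,w,\xi)$, and put $\hat u=\int_0^\infty\mathbb E[u\Psi]\,dt$. The plant and regulator rows give

$$
\hat e=a^{-1}+b\,a_p^{-1}\hat u,\qquad \hat u=-\mathcal KZ\hat e.
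$$

Hence $\hat e\,a=(I+b\,a_p^{-1}\mathcal KZ)^{-1}=I-bYZ$, which is the second identity. ∎

The stable all-pass function $\Theta$ has a real balanced realization [18]

$$
\Theta(s)=1-f^\top(sI-D)^{-1}f,\qquad D+D^\top=-ff^\top,
$$

where $-D$ has characteristic polynomial $\prod_j(s-z_j)$. The realization is empty if $m=0$. Define $W$ by the first equation below; the second then follows from (10):

$$
WA=DW+f\tilde C,\qquad \tilde C-f^\top W=C. \tag{17}
$$

**Lemma 3.** *Let the data be regular, with $n\ge1$. Let $0<r<1$ and $X_r>0$. If a regulator (3) satisfies (i) for all $k\in\mathcal I=[(1-r)^2,(1+r)^2]$, and (ii) for $k=1$, then $\lambda>CX_r^{-1}C^\top$.*

*Proof.* Put $\mu=CX_r^{-1}C^\top$ and $\ell=X_r^{-1}C^\top/\mu$, so that $C\ell=1$. Suppose that $\lambda\le\mu$.

*Step 1: a disc of admissible pairs.* Equip $\mathbb C^m\times\mathbb C^n$ with the inner product

$$
\langle(\varphi,x),(\varphi',x')\rangle=\varphi'^*\varphi+x'^*X_rx.
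$$

Operators on this space are identified with their matrices in an orthonormal basis. For $\zeta\in\mathbb C$ and $v=(\varphi,x)$, put

$$
d=\zeta r\tilde Cx,\qquad y=d-f^\top\varphi,\qquad \delta=y-Cx,
$$

and define

$$
\Omega(\zeta)v=-(D\varphi+fd,\ Ax+\mu\ell\delta),\qquad Z(\zeta)v=(\varphi,\ x+\ell\delta).
$$

Both operators are affine in $\zeta$. Let primes denote the same quantities for a second choice $(\zeta',v')$. The definitions and (8) give

$$
\begin{aligned}
\varphi'^*(D\varphi+fd)+(D\varphi'+fd')^*\varphi&=d\,\overline{d'}-y\,\overline{y'},\\
x'^*(X_rA+A^\top X_r)x&=Cx\,\overline{Cx'}-r^2\tilde Cx\,\overline{\tilde Cx'},\\
\mu\big[(x'+\ell\delta')^*X_r(x+\ell\delta)-x'^*X_rx\big]&=y\,\overline{y'}-Cx\,\overline{Cx'}.
\end{aligned}
$$

Adding these identities and changing sign, we obtain

$$
\begin{aligned}
\langle\Omega(\zeta)v,v'\rangle+\langle v,\Omega(\zeta')v'\rangle&-\mu\big\langle(Z(\zeta)-I)v,\ (Z(\zeta')-I)v'\big\rangle\\
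&=r^2\big(1-\zeta\overline{\zeta'}\big)\,\tilde Cx\,\overline{\tilde Cx'}.
\end{aligned} \tag{18}
$$

Take $\zeta'=\zeta$ and $v'=v$. Since $\lambda\le\mu$, the pair $(\Omega(\zeta),Z(\zeta))$ is admissible for $|\zeta|\le1$.

*Step 2: the point $\zeta=0$.* The first component of $b(\Omega(0))v$ is $b(-D)\varphi$, which vanishes by the Cayley–Hamilton theorem. Thus the range of $b(\Omega(0))$ lies in $\{0\}\times\mathbb C^n$. On this subspace $Z(0)$ acts as $I-\ell C$, which has rank $n-1$. Hence

$$
\operatorname{rank}\big(Z(0)\,b(\Omega(0))\big)\le n-1. \tag{19}
$$

*Step 3: the point $\zeta=r$.* Let $Tx'=(Wx',x')$. In (18), take $\zeta=r$, $\zeta'=1/r$ and $v'=Tx'$. By (17), we have $\delta'=0$ and $\Omega(1/r)v'=-TAx'$. The right side of (18) vanishes, so

$$
\langle\Omega(r)v,Tx'\rangle=\langle v,TAx'\rangle\qquad\text{for all }v,x'.
$$

That is, $\Omega(r)^*T=TA$. The polynomial $a$ is real and $a(A)=0$, so $a(\Omega(r))^*T=0$. Since $T$ is injective,

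$$
\dim\ker a(\Omega(r))\ge n. \tag{20}
$$

*Step 4: counting zeros and poles.* Let $k(\zeta)=(1-r\zeta)(1-r/\zeta)$. Evaluate $Y$ from Lemma 2 at $(\Omega(\zeta),Z(\zeta))$, and consider the rational function

$$
h(\zeta)=\det\big(I+(k(\zeta)-1)\,YZ\,b(\Omega)\big)=\det\big(I+(k(\zeta)-1)\,b(\Omega)YZ\big).
$$

On the unit circle, $k(\zeta)=|1-r\zeta|^2\in\mathcal I$. By Lemma 2(a), the determinant, as a function of two independent variables $(\zeta,k)$, does not vanish on the convex set $\{|\zeta|\le1\}\times\mathcal I$. Hence $h$ does not vanish on the circle and has winding number zero. By the argument principle, it has as many zeros as poles in the unit disc.

The only possible pole in the disc is $\zeta=0$. There, the matrix in the first expression for $h$ has at most a simple pole, whose residue has rank at most $n-1$ by (19). In a basis adapted to the kernel of the residue, at most $n-1$ columns have a pole. The pole of $h$ therefore has order at most $n-1$.

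At $\zeta=r$ we have $k(r)=0$, and the matrix in the second expression equals $I-b(\Omega)YZ$. Its kernel has dimension at least $n$, by (20) and Lemma 2(b). In an adapted basis, $n$ columns vanish at $r$, so $h$ has a zero of order at least $n$. This is a contradiction. ∎

We shall also use the implication

$$
X_r\ge C^\top C/\lambda\ \Longrightarrow\ X_r>0. \tag{21}
$$

Indeed, if $X_rx=0$, then $Cx=0$. Evaluating the quadratic form (8) at $x$ gives $r\tilde Cx=0$, and applying (8) to $x$ then gives $X_rAx=0$. Thus $\ker X_r$ is an $A$-invariant subspace of $\ker C$, and it is trivial by observability.

For data that need not be regular, let $Q_\varepsilon$ denote the quadratic form $X_\rho-C^\top C/\lambda$ constructed with $2\varepsilon$ in place of $\gamma$.

**Lemma 4.** *If $Q_0>0$, then $Q_\varepsilon>0$ for all small $\varepsilon>0$. If $Q_\varepsilon>0$ for all small $\varepsilon>0$, then $Q_0\ge0$.*

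*Proof.* For small $\varepsilon>0$, the relevant roots are those in $\operatorname{Re}s\ge0$. We can use a fixed pair $\hat A=\operatorname{diag}(A,A')$, $\hat C=[\,C\ \ C'\,]$, where $\sigma(A')$ is imaginary. The corresponding product $\Theta^\varepsilon$ tends to $\Theta$ uniformly near $\sigma(\hat A)$, because each imaginary root $z$ of $b$ contributes a factor $(s-z)/(s-z+2\varepsilon)$ and $z\notin\sigma(\hat A)$. By (8),

$$
Q_\varepsilon(v)=\|v\|_\varepsilon^2-\rho^2\|\Theta^\varepsilon(\hat A)^{-1}v\|_\varepsilon^2-\frac{|\hat Cv|^2}{\lambda},\qquad \|v\|_\varepsilon^2=\int_0^\infty e^{-2\varepsilon t}|\hat Ce^{-\hat At}v|^2dt.
$$

Write $v=v_++\sum_\omega v_\omega$, where $v_+$ belongs to the block $A$ and $v_\omega$ to the generalized eigenspace of $i\omega$. Then

$$
\hat Ce^{-\hat At}v_\omega=\sqrt\varepsilon\,e^{-i\omega t}F_\omega(\varepsilon t),
$$

where $F_\omega$ is a polynomial of bounded degree whose norm in $L^2(e^{-2\tau}d\tau)$ is $\|v_\omega\|_\varepsilon$. All norms on such polynomials are equivalent, so

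$$
|\hat Cv_\omega|=O(\sqrt\varepsilon)\|v_\omega\|_\varepsilon,\qquad \|(\hat A-i\omega I)v_\omega\|_\varepsilon=O(\varepsilon)\|v_\omega\|_\varepsilon.
$$

By the second estimate, $\Theta^\varepsilon(\hat A)^{-1}$ differs on this eigenspace from the unimodular constant $\Theta(i\omega)^{-1}$ by $o(1)$ in operator norm.

The components of $v$ are asymptotically orthogonal for $\|\cdot\|_\varepsilon$. For two distinct frequencies this is the Riemann–Lebesgue lemma. For $v_+$ and $v_\omega$, it holds because $Ce^{-At}v_+$ is integrable, while $\sup_t\sqrt\varepsilon\,e^{-\varepsilon t}|F_\omega(\varepsilon t)|=O(\sqrt\varepsilon)\|v_\omega\|_\varepsilon$. Consequently, uniformly in $v$,

$$
Q_\varepsilon(v)=Q_0(v_+)+(1-\rho^2)\sum_\omega\|v_\omega\|_\varepsilon^2+o(1)\Big(\|v_+\|^2+\sum_\omega\|v_\omega\|_\varepsilon^2\Big).
$$

Both assertions follow, since $\rho<1$. ∎

*Proof of Theorem 1.* First let the data be regular. Sufficiency follows from (9), Lemma 1 and Property 1. For necessity, suppose that Problem 1 is solvable. We may assume $n\ge1$, and then $X_0>0$ by observability.

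If $\rho>0$, consider the set of $r\in(0,\rho]$ with $X_r>0$. It is nonempty and relatively open. On this set Lemma 3 gives $X_r>C^\top C/\lambda$, so by (21) it is also relatively closed. Hence it contains $\rho$, and $\lambda>\lambda_*$.

If $\rho=0$, property (i) persists for gains close to $1$. Lemma 3 then applies for small $r>0$ and gives $X_0\ge X_r>C^\top C/\lambda$.

Now let the data be arbitrary. For all small $\varepsilon>0$, the problem with decay rate $2\varepsilon$ has regular data after the shift of Section 3. If $\lambda>\lambda_*$, Lemma 4 shows that this problem is solved by a regulator (6), which then also solves the original one.

Conversely, suppose that a regulator solves Problem 1 at rate $\lambda$. For $\lambda'<\lambda$, the law of the sampling process on $[0,t]$ at rate $\lambda'$ has density

$$
(\lambda'/\lambda)^{N_t}e^{(\lambda-\lambda')t}\le e^{(\lambda-\lambda')t}
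$$

with respect to its law at rate $\lambda$. Fix $\lambda'\in(0,\lambda)$ with $\lambda-\lambda'<\gamma_0$. The same regulator then solves the problem with sampling rate $\lambda'$ and decay rate $2\varepsilon$, for all small $\varepsilon$. The regular case and Lemma 4 give $X_\rho\ge C^\top C/\lambda'$. By (21), $X_\rho>0$, and so $\lambda_*\le\lambda'<\lambda$. ∎

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$
\lambda_*\ge\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\sum_{i=1}^n(2\operatorname{Re}p_i+\gamma),
$$

*with equality if $m=0$ or $\kappa=1$.*

*Proof.* Take $\gamma=0$ as before. By (17), $A^\top W^\top W+W^\top WA=\tilde C^\top\tilde C-C^\top C$. Hence

$$
X_\rho=(1-\rho^2)X_0-\rho^2W^\top W\le(1-\rho^2)X_0,
$$

with equality if $m=0$ or $\rho=0$. Multiplying (8) for $r=0$ by $X_0^{-1}$ and taking the trace gives $CX_0^{-1}C^\top=2\operatorname{tr}A$. Finally, $1-\rho^2=4\sqrt\kappa/(1+\sqrt\kappa)^2$. ∎

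**Remark 1.** The value for $\kappa=1$ is the Poisson counterpart of the thresholds in [10, 11], and it does not involve the zeros. Neutral exosystem modes do not affect solvability for $\gamma=0$. When $m=0$, each of them adds $\gamma/(1-\rho^2)$ to the critical rate. □

**Remark 2.** Since $X_\rho$ is affine in $\rho^2$, condition (9) gives the supremal gain margin at a fixed sampling rate through one generalized eigenvalue computation. □

## 5. Illustrative Examples

*Example 1.* The servomotor of [1] has transfer function $0.1/((s+2)(s-0.8))$ and $\sigma(S)=\{\pm i\}$. For $0\le\gamma\le4$, Corollary 1 gives

$$
\lambda_*=\frac{1.6+3\gamma}{1-\rho^2}.
$$

The design in [1] uses $\lambda=2$ with observer decay rate $0.1$. Even with a known gain, a closed-loop rate above $0.1$ requires $\lambda>1.9$, so there is little room for improvement. At $\lambda=2$, the supremal gain ratio over all regulators (3) is approximately $2.48$ for $\gamma=0.1$ and $6.85$ for $\gamma=0$.

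*Example 2.* The surge tank of [1] has transfer function $0.5(s+0.2)/(s^2-0.8s-0.5)$, and $S$ has a double eigenvalue at the origin. For $0\le\gamma\le0.4$,

$$
\lambda_*=\frac{0.8+2\sqrt{0.66}+3\gamma}{1-\rho^2}.
$$

For $\gamma=0.1$ and a known gain, $\lambda_*\approx2.725$, whereas [1] uses $\lambda=4.5$. If the rate $4.5$ is kept, the supremal gain ratio is approximately $19.2$.

*Example 3.* Consider the plant $(s-3)/((s-1)(s+2))$ with a constant reference and $\gamma=0$. Here $\Theta(1)=-1/2$, so

$$
\lambda_*=\frac{2}{1-4\rho^2}\qquad\text{for }\kappa<9.
$$

The critical rates for $\kappa=1$, $4$ and $8$ are $2$, $3.6$ and approximately $22.8$. For $\kappa\ge9$, no regulator (3) solves Problem 1 at any sampling rate.

## 6. Conclusions

For SISO plants satisfying Assumptions 1 and 2, we have found the exact trade-off between Poisson sampling rate, mean-square decay rate and gain margin for linear time-invariant hybrid regulators. The bound applies to the architecture of [1] and to every other architecture in this class, whatever its order. A regulator of order $3n_p+4q$ works at every rate above the bound.

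The lower bound uses both linearity and time invariance, and it does not cover adaptive regulators or gains scheduled by a timer. The multivariable case, where the directions of poles and zeros enter the rank count of Lemma 3, is left open.
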